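\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\real}{\mathbb{R}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Optimal complexity for strongly convex multi-objective optimization using path-following along a minimum spanning tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bergou, Diouane and Kungurtsev solve the scalarizations of $m$ strongly convex objectives, on a grid of width $d$ and to accuracy $\epsilon$, with one initial solve and $\mathcal O(d^{-(m-1)}\log\log(1/\epsilon))$ Newton steps. We improve this bound to the optimal one, for every set of weights and for oracles of every order $p\ge2$. The optimal method thins out the weights and follows a minimum spanning tree of those that remain. The matching lower bound holds for all randomized methods. On grids we also find the leading constant: if $\epsilon=d^\alpha$ and $\alpha>1$ is not a power of $p$, then asymptotically $\lfloor\log_p\alpha\rfloor$ oracle calls per weight are necessary and sufficient.
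\end{abstract}

\section{Introduction}

We study the multi-objective problem
\begin{equation}\label{eq:moo}
\min_{x\in\real^n}\ \big(f_1(x),\dots,f_m(x)\big),
\end{equation}
where $m\ge2$ and each $f_i$ is smooth and strongly convex. Its Pareto optimal points are the minimizers $x^*(\lambda)$ of $f_\lambda=\sum_i\lambda_if_i$, as $\lambda$ ranges over the unit simplex $\Delta\subset\real^m$. Given a set of weights $\Lambda\subset\Delta$, the task is to produce points $\hat x(\lambda)$ with
\begin{equation}\label{eq:goal}
\|\nabla f_\lambda(\hat x(\lambda))\|\le\epsilon\qquad\text{for all }\lambda\in\Lambda .
\end{equation}
The main examples are $\Delta$ itself and the grid $\Lambda_d=\Delta\cap d\mathbb Z^m$, where $1/d$ is an integer. This grid has $P=\Theta(d^{-(m-1)})$ points.

Bergou, Diouane and Kungurtsev~\cite{BDK} solve one scalarized problem, at a cost $N_\epsilon$, and then traverse the grid by a predictor-corrector scheme. For sufficiently small $d$, their main theorem bounds the number of iterations by
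\begin{equation}\label{eq:old}
N_\epsilon+\mathcal O\big(d^{-(m-1)}\log\log(1/\epsilon)\big).
\end{equation}

Related bounds are known in parametric optimization. With one parameter, Euler--Newton continuation has error $\mathcal O(d^4)$ at the grid points~\cite{DKRV}. Liu and Grigas~\cite{LG} achieve~\eqref{eq:goal} along a whole path with $\mathcal O(1/\epsilon)$ Hessian evaluations if the Hessians are Lipschitz, and with $\mathcal O(\epsilon^{-1/2})$ under further smoothness. Other work counts the pieces of a piecewise constant path~\cite{NLFST}, fits polynomials to a smooth path~\cite{DGG}, or trades stored solutions against gradient steps~\cite{PCSM}. Lower bounds for finding one Pareto point appear in~\cite{Sam}. For one objective, the complexity of second- and higher-order methods is well understood~\cite{ASS,KS,GKNS,KG,CHJJS,Dorn}. These results do not settle how much is saved when one evaluation of the derivatives can serve many weights.

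This note settles that question for every $\Lambda$. Theorem~\ref{th:main} shows that the optimal number of oracle calls is, up to a constant factor, an explicit sum over the edges of a minimum spanning tree. To compare with~\eqref{eq:old}, choose units in which the strong convexity constant and the Lipschitz constant of the Hessians equal $1$. Let $K$ be a Lipschitz constant of $x^*(\cdot)$, let $R$ bound the distance to the first solution, and put $d_\epsilon=\max\{d,\sqrt\epsilon/K\}$. The second-order complexity of the grid is then
\begin{equation}\label{eq:new}
\Theta\left(R^{2/7}+\log\log\frac1\epsilon+d_\epsilon^{-(m-1)}\left[(Kd_\epsilon)^{2/7}+\log\frac{\log(1/\epsilon)}{\log\max\{4,1/(Kd_\epsilon)\}}\right]\right).
\end{equation}
Thus the factor $\log\log(1/\epsilon)$ in~\eqref{eq:old} disappears whenever $\epsilon$ is polynomial in $d$. The cost stops growing once $d<\sqrt\epsilon/K$, so the entire front takes $\Theta(\epsilon^{-(m-1)/2})$ calls for fixed $K$ and $R$. No restriction on $d$ is needed, and no method does better.

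The lower bounds use several known devices: maxima of shifted coordinates~\cite{NY}, their smoothing by convolution~\cite{AH}, product kernels with dimension-free derivative bounds~\cite{Log}, random rotations~\cite{WS}, and a term that neutralizes distant queries~\cite{DG}. The new step is to nest many hard problems inside one convex function, following the cluster structure of $\Lambda$, so that their costs add up over all clusters and all scales.

Section~\ref{sec:alg} presents the method. Section~\ref{sec:comp} proves the upper and lower bounds. Section~\ref{sec:ill} illustrates them for Newton's method, and Section~\ref{sec:concl} concludes.

\section{Path-following along a tree for the entire Pareto front}\label{sec:alg}

Fix an integer $p\ge2$. An \emph{oracle call} at $z$ returns the values and the derivatives up to order $p$ of $f_1,\dots,f_m$ at $z$. For $p=2$ this is the information used by one iteration of~\cite{BDK}. We use units in which the strong convexity constant and the Lipschitz constant of the $p$th derivatives equal $1$; see Assumption~\ref{asm}. Unmarked norms are Euclidean, and
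\[
h=\epsilon^{1/p},\qquad \beta=\frac{2(p-1)}{3p+1}.
\]

One call at $z$ gives the degree $p$ Taylor polynomial $Q_{\lambda,z}$ of $f_\lambda$ at $z$ for all $\lambda$ at once. Define
\[
\mathcal N_\lambda(z)=\arg\min\{Q_{\lambda,z}(y):\ \|y-z\|\le1/2\}.
\]
Lemma~\ref{lem:step} shows that this subproblem is strongly convex, and that its constraint is inactive whenever we use it. For $p=2$ it is therefore the Newton step $z-\nabla^2f_\lambda(z)^{-1}\nabla f_\lambda(z)$.

The step turns an error $r$ into an error $r^p$. One call within distance $h$ of $x^*(\lambda)$ is thus enough for the weight $\lambda$, and only weights about $h/K$ apart need to be visited. The cost of moving between two weights increases with their distance, which suggests visiting them along a minimum spanning tree. This gives Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Path-following along a minimum spanning tree.}\label{alg}
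\textbf{Input:} a set $\Lambda\subset\Delta$, a weight $\lambda^{(0)}\in\Lambda$, and $\epsilon,K,R$.

\smallskip
\textbf{Build the tree.} Choose a maximal set $S\subset\Lambda$ that contains $\lambda^{(0)}$ and whose distinct elements satisfy $K\|\lambda-\mu\|>h/2$. Root a Euclidean minimum spanning tree of $S$ at $\lambda^{(0)}$. Number its vertices $\lambda^{(k)}$ so that the parent $\pi(k)$ of $k$ precedes $k$. Put $\ell_0=R$ and $\ell_k=K\|\lambda^{(k)}-\lambda^{(\pi(k))}\|$ for $k\ge1$. Perform Steps 1 and 2 for $k=0,\dots,|S|-1$.

\smallskip
\textbf{Step 1: Warm start.} Set $z=x^{(\pi(k))}$, or $z=0$ if $k=0$, and set $r=2\ell_k$. If $r>1/4$, use the method of~\cite{KG} with restarts to move $z$ within distance $1/4$ of $x^*(\lambda^{(k)})$, call the oracle at $z$, and set $r=1/4$.

\smallskip
\textbf{Step 2: Correction.} While $r>h/2$, replace $z$ by $\mathcal N_{\lambda^{(k)}}(z)$ and $r$ by $r^p$, and call the oracle at $z$. Then store $x^{(k)}=z$ with its oracle answer.

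\smallskip
\textbf{Output:} for $\lambda\in\Lambda$, the point $\hat x(\lambda)=\mathcal N_\lambda(x^{(k)})$, where $\lambda^{(k)}$ is an element of $S$ nearest to $\lambda$.
\end{algorithm}

\section{Characterizing the Optimal Complexity}\label{sec:comp}

We work with the following class of problems.

\begin{assumption}\label{asm}
Each $f_i$ is $c$-strongly convex and $p$ times differentiable, and $D^pf_i$ is $M$-Lipschitz in operator norm. Moreover $\|x^*(\lambda^{(0)})\|\le R$, and $\|x^*(\lambda)-x^*(\mu)\|\le K\|\lambda-\mu\|$ for all $\lambda,\mu\in\Delta$.
\end{assumption}

A finite $K>0$ always exists, since $c\|x^*(\lambda)-x^*(\mu)\|\le\|\sum_i(\lambda_i-\mu_i)\nabla f_i(x^*(\mu))\|$ and the Pareto set is bounded. Let $\rho=(c/M)^{1/(p-1)}$. Replacing $f_i(x)$ by $f_i(\rho x)/(c\rho^2)$ turns $(c,M,K,R,\epsilon)$ into $(1,1,K/\rho,R/\rho,\epsilon/(c\rho))$. From now on we assume
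\begin{equation}\label{eq:norm}
c=M=1,\qquad R\ge1,\qquad 0<\epsilon\le\epsilon_p:=\min\{4^{-p},\kappa/6\},
\end{equation}
where $\kappa$ is the constant of Lemma~\ref{lem:local} and depends only on $p$. The letter $C$ denotes positive constants that depend only on $p$.

Let $\Comp(\Lambda,\epsilon)$ be the least $q$ with the following property. In every dimension $n$, some randomized method making at most $q$ calls achieves~\eqref{eq:goal} with probability at least $2/3$ on every problem satisfying Assumption~\ref{asm}. The method knows $\Lambda,\lambda^{(0)},\epsilon,K,R$ and may query any points.

The cost of an edge of length $r$ will be
\[
\phi(r)=r^\beta+\nu(r),\qquad\text{where}\quad \nu(r)=\log_p\frac{\log(1/\epsilon)}{\log\max\{4,1/r\}} .
\]
Both functions are nondecreasing. Since $h\le1/4$, we have for $r\ge h/2$ and $t\ge1$
\begin{equation}\label{eq:nu}
\nu(h)=1,\qquad \nu(r)\ge\log_p(2p/3)>2/5,\qquad \nu(tr)\le\nu(r)+\log_p(1+\log t).
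\end{equation}
In particular, for $r\ge h/2$ the ratio $\phi(tr)/\phi(r)$ is bounded in terms of $t$ alone.

We start with the upper bound. The first lemma is a form of the usual local convergence estimate; compare~\cite{DN}.

\begin{lemma}\label{lem:step}
If $\|z-x^*(\lambda)\|\le r\le1/4$, then $y=\mathcal N_\lambda(z)$ is a stationary point of $Q_{\lambda,z}$, and $\|y-x^*(\lambda)\|\le\|\nabla f_\lambda(y)\|\le r^p$.
\end{lemma}

\begin{proof}
Write $Q=Q_{\lambda,z}$ and $x^*=x^*(\lambda)$. Taylor's theorem gives
\[
\|\nabla f_\lambda(x)-\nabla Q(x)\|\le\frac{\|x-z\|^p}{p!},\qquad
\|\nabla^2f_\lambda(x)-\nabla^2Q(x)\|\le\frac{\|x-z\|^{p-1}}{(p-1)!}.
\]
So $Q$ is $\frac12$-strongly convex on the ball $\|x-z\|\le1/2$. By optimality of $y$,
\[
\tfrac12\|y-x^*\|^2\le\langle\nabla Q(x^*)-\nabla Q(y),x^*-y\rangle\le\|\nabla Q(x^*)\|\,\|x^*-y\| .
\]
Hence $\|y-x^*\|\le2r^p/p!\le r/4$ and $\|y-z\|\le5r/4<1/2$. It follows that $\nabla Q(y)=0$ and $\|\nabla f_\lambda(y)\|\le(5r/4)^p/p!\le r^p$. The remaining inequality is strong convexity of $f_\lambda$.
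\end{proof}

\begin{lemma}\label{lem:upper}
Algorithm~\ref{alg} achieves~\eqref{eq:goal}. At vertex $k$, Step 1 makes no call if $\ell_k\le1/8$, and at most $C\ell_k^\beta$ calls otherwise. The number of calls in Step 2 is
\begin{equation}\label{eq:count}
\left\lceil\log_p\frac{\log(2/h)}{\log\max\{4,1/(2\ell_k)\}}\right\rceil\le\nu(\ell_k)+2 .
\end{equation}
\end{lemma}

\begin{proof}
We use~\cite[Theorem 5]{KG}: for a convex function with $1$-Lipschitz $p$th derivative, given a point within distance $r$ of a minimizer, a deterministic method reaches objective gap $\eta$ in at most $C(r^{p+1}/\eta)^{2/(3p+1)}+7$ calls. Take $\eta=r^2/8$. By strong convexity this halves the distance bound, at a cost of at most $Cr^\beta$ when $r>1/4$. Restarting and summing a geometric series gives the cost of Step 1.

We show by induction that $\|x^{(k)}-x^*(\lambda^{(k)})\|\le h/2$. At the start of Step 1, $\|z-x^*(\lambda^{(k)})\|\le\ell_k+h/2\le r$. Step 1 preserves the bound $\|z-x^*(\lambda^{(k)})\|\le r$, and so does Step 2 by Lemma~\ref{lem:step}. This completes the induction.

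After $j$ passes of Step 2 we have $r=\min\{2\ell_k,1/4\}^{p^j}$, which gives the count in~\eqref{eq:count}. The inequality there follows from $2/h\le1/\epsilon$ and~\eqref{eq:nu}. Finally, maximality of $S$ gives $\|x^{(k)}-x^*(\lambda)\|\le h$ in the output step, so $\|\nabla f_\lambda(\hat x(\lambda))\|\le h^p=\epsilon$.
\end{proof}

The lower bounds need a smoothing kernel with dimension-free constants, as in~\cite{Log}. We include a proof.

\begin{lemma}\label{lem:kernel}
There is an even probability density on $[-1,1]$ with the following property. Let $\xi\in\real^N$ have independent coordinates with this density, and let $G:\real^N\to[-1,1]$ be measurable. Then $y\mapsto\mathbb E\,G(y+\xi)$ is smooth, and its derivatives of order at most $p+1$ have norm at most $C$, for every $N$.
\end{lemma}

\begin{proof}
Take the density $\Omega_0^2$, where $\Omega_0$ is smooth, even, supported in $[-1,1]$ and of unit $L^2$ norm. Put $\Omega(y)=\prod_i\Omega_0(y_i)$. By polarization it suffices to bound $\|\partial_w^k(\Omega^2)\|_{L^1}$ for unit vectors $w$ and $k\le p+1$. By the Leibniz rule and the Cauchy--Schwarz inequality, it suffices to bound $\|\partial_w^j\Omega\|_{L^2}$ for $j\le p+1$. Plancherel's theorem gives $\|\partial_w^j\Omega\|_{L^2}^2=\mathbb E\langle w,\eta\rangle^{2j}$, where the $\eta_i$ are independent with density $|\widehat\Omega_0|^2$. This density is even and has all moments. When the power is expanded, only monomials in the $w_i^2$ survive, so the expectation is at most $C(\sum_iw_i^2)^j=C$.
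\end{proof}

Both lower bounds are built on the following structure. Let $U\subset\Lambda$ be a finite set containing $\lambda^{(0)}$. Let $\ell'_1,\dots,\ell'_{|U|-1}$ be the edge lengths of a minimum spanning tree of $U$ in the metric $K\|\lambda-\mu\|_\infty$. Put
\[
\ell'_0=R,\qquad V(r)=\#\{k\ge0:\ \ell'_k\ge r\}.
\]
An \emph{$r$-cluster} is a connected component of the graph on $U$ that joins weights at distance less than $r$ in this metric. The $r$-clusters are also the components left when the tree edges of length at least $r$ are deleted~\cite{GR}. A \emph{node of scale $r$} is a pair $a=(A,r)$ with $A$ an $r$-cluster, except that the cluster of $\lambda^{(0)}$ is omitted when $r>R$. There are exactly $V(r)$ nodes of scale $r$.

Put $z_\lambda=K(\lambda-\lambda^{(0)})/2$ and $\dist_A(u)=\min_{\lambda\in A}\|u-z_\lambda\|_\infty$ for $u\in\real^m$. For a node $a=(A,r)$ define
\[
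B_a=\{u:\dist_A(u)\le3r/16\},\qquad \chi_a(u)=\mathbb P\big(\dist_A(u+r\xi/32)\le5r/32\big).
\]
Then $\chi_a=1$ where $\dist_A\le r/8$, and $\chi_a=0$ outside $B_a$. By Lemma~\ref{lem:kernel}, $\|D^k\chi_a\|\le Cr^{-k}$ for $k\le p+1$.

We will use finitely many scales, each at most half the preceding one. Call $(A',r')$ a descendant of $(A,r)$ if $r'<r$ and $A'\subset A$. This makes the nodes a forest. If $a'$ descends from $a=(A,r)$, then $B_{a'}\subset\{\dist_A<r/8\}$. If neither of two distinct nodes descends from the other, then their sets $B_a$ are disjoint, because the points $z_\lambda$ of different $r$-clusters are at least $r/2$ apart. Therefore:
\begin{itemize}
\item[(F)] For each $u$, the nodes with $u\in B_a$ form a possibly empty path that starts at a root. Every $\chi_a$ is constant near $u$, except possibly that of the last node of this path.
\end{itemize}

Write $x=(u,v)\in\real^m\times\real^{n-m}$, and let $\mathbf e_i$ be the vertices of $\Delta$. The hard problems have the form
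\begin{equation}\label{eq:hard}
f_i(x)=\|x\|^2+\Psi(x)-K\langle\mathbf e_i-\lambda^{(0)},u\rangle,
\end{equation}
so that $\nabla f_\lambda(x)=2(u-z_\lambda,v)+\nabla\Psi(x)$. They satisfy Assumption~\ref{asm} as soon as
\begin{equation}\label{eq:adm}
\nabla^2\Psi\succeq-I,\qquad\|D^{p+1}\Psi\|\le1,\qquad\|x^*(\lambda^{(0)})\|\le R.
\end{equation}
Indeed, the Lipschitz bound on $x^*(\cdot)$ then follows from $\|\nabla f_\lambda-\nabla f_\mu\|=K\|\lambda-\mu\|$. Note also that~\eqref{eq:goal} implies $\|\hat x(\lambda)-x^*(\lambda)\|\le\epsilon$.

The first construction shows that the calls of Step 2 are needed.

\begin{lemma}\label{lem:local}
There is $\kappa\in(0,1/8]$, depending only on $p$, with the following property. Let $0<r_1\le1$ and $r_{j+1}=\kappa\delta_jr_j^p$ for $1\le j\le J$, where $\delta_j>0$ and $\delta=\sum_j\delta_j\le1/6$. If $r_{J+1}\ge\epsilon$, then
\begin{equation}\label{eq:local}
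\Comp(\Lambda,\epsilon)\ge\sum_{j=1}^JV(r_j)-2\delta|U| .
\end{equation}
Consequently,
\begin{equation}\label{eq:local2}
\Comp(\Lambda,\epsilon)\ge\sum_{k\ge0}\nu(\ell'_k)-C|U| .
\end{equation}
\end{lemma}

\begin{proof}
Take $n=m+1$ and the scales $r_1,\dots,r_J$. No cluster is omitted, since $r_1\le R$. For each node $a$ of scale $r_j$, draw $\theta_a$ independently and uniformly from $[-\kappa r_j^p,\kappa r_j^p]$. Let $s_a$ be the sum of $\theta_{a'}$ over the strict ancestors $a'$ of $a$. Fix a smooth function $\zeta$ supported in $[-1,1]$ with $\zeta(t)=t$ for $|t|\le1/2$. Define
\[
\psi_a(u,v)=-2\theta_a\,r_j\,\chi_a(u)\,\zeta\big((v-s_a)/r_j\big),\qquad\Psi=\sum_a\psi_a .
\]

The function $\psi_a$ vanishes outside $\hat B_a=B_a\times[s_a-r_j,s_a+r_j]$. It equals $-2\theta_a(v-s_a)$ on the open set $\{\dist_A(u)<r_j/8,\ |v-s_a|<r_j/2\}$. This set contains $\hat B_{a'}$ for every child $a'$ of $a$, because $|\theta_a|+r_{j+1}\le r_j/4$. Hence near any point all but at most one of the $\psi_a$ are affine. Since $\|D^k\psi_a\|\le C\kappa r_j^{p+1-k}$, a small $\kappa$ ensures $\|\nabla^2\Psi\|\le1$ and $\|D^{p+1}\Psi\|\le1$.

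If $\lambda$ belongs to the cluster of a leaf $a$, then $\nabla f_\lambda$ vanishes at $(z_\lambda,s_a+\theta_a)$, so this point is $x^*(\lambda)$. In particular $\|x^*(\lambda^{(0)})\|\le\kappa\sum_jr_j\le R$, and~\eqref{eq:adm} holds.

Consider a method that makes at most $q$ calls and succeeds with probability at least $2/3$. We answer a query $x=(u,v)$ by walking down the forest. If $x\in\hat B_a$ for a root $a$, we \emph{expose} $\theta_a$, unless it is already exposed. This determines the sets $\hat B_{a'}$ of the children of $a$. We continue with the child whose set contains $x$, if there is one. The answer depends only on exposed values. At each moment of this process, conditionally on the random seed and on the past, the unexposed $\theta_a$ keep their original distribution.

Call a node $a$ of scale $r_j$ \emph{lucky} if it is exposed by a query with $|v-s_a-\theta_a|\le r_{j+1}$. This has probability at most $r_{j+1}/(\kappa r_j^p)=\delta_j$. So the number $X$ of lucky nodes satisfies $\mathbb EX\le\delta|U|$. Among the nodes newly exposed by one query, all but the last are lucky. At most $q+X$ nodes are therefore exposed in total.

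If some node is unexposed at the end, then so is some leaf. Take the first such leaf in a fixed order, and a weight $\lambda$ in its cluster. The conditional probability that $\hat x(\lambda)$ lies within $\epsilon\le r_{J+1}$ of $x^*(\lambda)$ is at most $\delta_J\le1/6$. Hence all nodes are exposed with probability at least $2/3-1/6=1/2$. This gives $\frac12(\sum_jV(r_j)-q)\le\mathbb EX$, which proves~\eqref{eq:local}.

For~\eqref{eq:local2}, take $r_1=1/4$ and $\delta_j=2^{-j}/6$. Let $J\ge0$ be the largest index with $r_{J+1}\ge\epsilon$; for $J=0$, \eqref{eq:local} is trivial. The numbers $t_j=\log(1/r_j)$ satisfy $t_{j+1}=pt_j+\log(6\cdot2^j/\kappa)$, so $p^{j-1}\le t_j\le Cp^j$. Thus $r_j\le\ell'_k$ and $j\le J$ hold whenever
\[
p^{j-1}\ge\log\max\{4,1/\ell'_k\}\qquad\text{and}\qquad Cp^{j+1}\le\log(1/\epsilon).
\]
At least $\nu(\ell'_k)-C$ integers $j$ satisfy both conditions. Summing over $k$ in~\eqref{eq:local} gives~\eqref{eq:local2}.
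\end{proof}

The second construction does the same for Step 1. Each node carries a sequence of hidden directions. A query reveals at most one of them, and those of a node stay hidden until those of its ancestors are all known.

\begin{lemma}\label{lem:global}
There is $\tau>0$, depending only on $p$, such that
\[
\Comp(\Lambda,\epsilon)\ge\frac\tau2\sum_{k\ge0}(\ell'_k)^\beta-|U| .
\]
\end{lemma}

\begin{proof}
We will choose first $b\in(0,1]$ and then $\tau\in(0,b/16]$, both depending only on $p$. Use the scales $2^j$ for the integers $j$ with $\tau2^{j\beta}\ge1$ and $V(2^j)\ge1$. We call these integers \emph{levels}. Put
\[
T_j=\lfloor\tau2^{j\beta}\rfloor,\qquad F=\sum_jT_jV(2^j).
\]
If $\tau(\ell'_k)^\beta/2\ge1$, then $j=\lfloor\log_2\ell'_k\rfloor$ is a level, and the index $k$ contributes at least $T_j\ge\tau(\ell'_k)^\beta/2-1$ to $F$. So it suffices to prove $\Comp(\Lambda,\epsilon)\ge F$. We may assume that there is a level, and we let $J$ be the largest.

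\medskip\noindent\emph{Construction.} Put
\[
E_j=b4^j,\qquad g_j=2\sqrt{T_jE_j},\qquad\sigma_j=\frac{E_j}{200T_j},\qquad\Gamma_j=\frac{g_j}{\sigma_j}=\frac{400\,T_j^{3/2}}{\sqrt b\,2^j}.
\]
When a node $a$ is under discussion, $T,E,g,\sigma$ refer to its level. Take $F$ orthonormal vectors $e_{a,i}\in\real^{n-m}$, one for each node $a$ and each $1\le i\le T$. Write $v_{a,i}=\langle e_{a,i},v\rangle$. Fix a smooth convex function $\vartheta$ with $\vartheta(t)=0$ for $t\le1$ and $\vartheta(t)=t-3/2$ for $t\ge2$. Let $y(x)$ be the vector with entries
\begin{align*}
y_{a,i}(x)&=E\chi_a(u)+g\,v_{a,i}-5i\sigma\qquad(1\le i\le T),\\
y_{a,*}(x)&=E\chi_a(u)+\frac g{2T}\sum_{i=1}^Tv_{a,i}-\frac25E,\\
y_0(x)&=4g_J2^J\vartheta(2^{-J}\|v\|)-2\sigma_J .
\end{align*}
The entries of a node have the level of that node, and $y_0$ has level $J$. Define, from the leaves upward,
\begin{align*}
H_a(y)&=\max\Big\{y_{a,1},\dots,y_{a,T},\ \ y_{a,*}+\max\big\{0,\max_{a'\text{ child of }a}H_{a'}(y)\big\}\Big\},\\
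H(y)&=\max\Big\{0,\ y_0,\ \max_{a\text{ root}}H_a(y)\Big\}.
\end{align*}
Thus $H$ is a maximum of sums of entries, and each sum has at most one entry from each level. Obtain $\tilde y$ from $y$ by adding to each entry of level $j$ an independent noise, distributed as $\sigma_j\xi_1$ with $\xi_1$ as in Lemma~\ref{lem:kernel}. Set
\[
\Phi(y)=\mathbb E\,H(\tilde y),\qquad\Psi(x)=\Phi(y(x)).
\]

\medskip\noindent\emph{Convexity and smoothness.} Fix $x$ and a unit vector $w$. Let $Y^k$ be the $k$th derivative of $t\mapsto y(x+tw)$ at $0$, and let $Y^k_j$ be its part of level $j$. The function $\Phi$ is convex. Its partial derivatives are nonnegative, and those of any one level sum to at most $1$. The function $y_0$ is convex, and by (F) at most one cutoff is not constant near $u$. Hence
\[
D^2\Psi(x)[w,w]=D^2\Phi[Y^1,Y^1]+D\Phi[Y^2]\ge-C\max_jE_j4^{-j}=-Cb .
\]
This constant $C$ does not depend on $b$ or $\tau$. We fix $b$ so that $\nabla^2\Psi\succeq-I$.

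Let $\omega_j$ be the norm of the projection of the $v$-part of $w$ on the span of the $e_{a,i}$ of level $j$. Increase $\omega_j$ by $1$ if $j$ is the level of the cutoff that is not constant near $u$, and by a further $1$ if $j=J$. Then $\sum_j\omega_j^2\le9$. We claim that
\begin{equation}\label{eq:Y}
\|Y_j^k\|\le Cg_j2^{-j(k-1)}\omega_j\le C\sigma_j\Gamma_j^k\omega_j\qquad(1\le k\le p+1).
\end{equation}
The linear terms contribute at most $2g_j\omega_j$, and only for $k=1$. The cutoff contributes at most $C\sqrt{T_j+1}\,E_j2^{-jk}\le Cg_j2^{-j(k-1)}$ at its level. The entry $y_0$ contributes at most $Cg_J2^{-J(k-1)}$. The second inequality in~\eqref{eq:Y} follows from $\Gamma_j\ge2^{-j}$. Note that for $k\ge2$ at most two levels have $Y_j^k\ne0$.

Let $w_1,\dots,w_s$ be vectors supported on the single levels $j_1,\dots,j_s$, where $s\le p+1$. We have $|\partial_{w_1}H|\le\|w_1\|$ almost everywhere. Lemma~\ref{lem:kernel}, applied to $\partial_{w_1}H$ after rescaling the coordinates, gives
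\begin{equation}\label{eq:Phi}
|D^s\Phi[w_1,\dots,w_s]|\le C\sigma_{j_1}\prod_{i=1}^s\frac{\|w_i\|}{\sigma_{j_i}} .
\end{equation}
By symmetry we may take $j_1$ to be the lowest of these levels. Put $\gamma=2^{3\beta/2-1}<1$. Since $\tau2^{j\beta}/2\le T_j\le\tau2^{j\beta}$, we have
\begin{equation}\label{eq:Gamma}
\sigma_j\Gamma_j^{p+1}\le CT_j^{(3p+1)/2}2^{-j(p-1)}\le C\tau,\qquad\Gamma_{j'}\le3\gamma^{j'-j}\Gamma_j\quad(j'\ge j).
\end{equation}

By the chain rule, $D^{p+1}\Psi(x)[w,\dots,w]$ is a sum of at most $C$ terms $D^s\Phi[Y^{k_1},\dots,Y^{k_s}]$ with $k_i\ge1$ and $\sum_ik_i=p+1$. Split each argument into levels, and group the resulting terms by their lowest level $j$. For $s\ge2$, \eqref{eq:Y}--\eqref{eq:Gamma} give
\[
|D^s\Phi[Y^{k_1},\dots,Y^{k_s}]|\le C\tau\sum_j\omega_j\Big(\sum_{j'\ge j}\gamma^{j'-j}\omega_{j'}\Big)^{s-1}\le C\tau .
\]
The last step uses that the inner sum is at most $C$, and that $\sum_j\omega_j\omega_{j+t}\le9$ for every $t\ge0$. For $s=1$ at most two levels contribute, each at most $C\tau$. By polarization, a small $\tau$ gives $\|D^{p+1}\Psi\|\le1$.

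\medskip\noindent\emph{The solutions.} For $\lambda\in U$, write $a\ni\lambda$ if the cluster of $a$ contains $\lambda$. We claim that
\begin{equation}\label{eq:sol}
x^*(\lambda)=(z_\lambda,v^*),\qquad v^*=-\sum_{a\ni\lambda}\frac g{4T}\sum_{i=1}^Te_{a,i}.
\end{equation}
We have $\|v^*\|^2=\sum_{a\ni\lambda}E/4<4^J$. At the point $(z_\lambda,v^*)$, each node $a\ni\lambda$ has $y_{a,*}=E/10$ and $y_{a,i}=-5i\sigma$. Every other entry is at most $-2\sigma_j$, where $j$ is its level. So near this point, for every value of the noise, the positive entries of $\tilde y$ are exactly the $\tilde y_{a,*}$ with $a\ni\lambda$. Their sum is one of the sums that define $H$. Hence $\Psi=\sum_{a\ni\lambda}y_{a,*}$ locally, and $\nabla\Psi=(0,-2v^*)$. This proves~\eqref{eq:sol}. The nodes containing $\lambda^{(0)}$ have scale at most $R$, so $\|x^*(\lambda^{(0)})\|^2\le bR^2/3$. Thus~\eqref{eq:adm} holds.

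\medskip\noindent\emph{One direction per query.} Since $\sum_jg_j\le2g_J$, the entry $y_0$ dominates all other sums when $\|v\|$ is large. So there is $\bar R\ge2^J+1$, independent of $n$ and of the $e_{a,i}$, such that $H(\tilde y)=\tilde y_0$ whenever $\|v\|>\bar R$.

Give each node a counter $t_a$, initially $0$. Call $e_{a,i}$ \emph{hidden} if $i>t_a$, and call $a$ \emph{finished} if $t_a=T$. At a query $x=(u,v)$, we increase by one the counter of the first unfinished node on the path $\{a:u\in B_a\}$, if there is one. Descendants of an unfinished node therefore have counter $0$. Call $x$ \emph{blind} if $\|v\|>\bar R$, or if $g|v_{a,i}|<\sigma$ for all vectors hidden before the increase.

Define $\Psi'$ like $\Psi$, but with two kinds of deletions. First delete the last argument of the maximum $H_a$ for each node $a$ that was unfinished before the increase. Then delete each $y_{a,i}$ whose vector is hidden after the increase. The function $\Psi'$ involves no vector that is still hidden. We claim that $\Psi=\Psi'$ near a blind query $x$.

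This is clear if $\|v\|>\bar R$. Otherwise the strict inequalities $g|v_{a,i}|<\sigma$ persist near $x$. Let $a$ be unfinished, with counter $t_a$ before the increase. Each entry of $\tilde y$ that belongs to a descendant of $a$ of level $j'$ is at most $E_{j'}$. So the inner maximum in $H_a(\tilde y)$ is at most $E/3$. Let $\mu=\max_ig\,v_{a,i}$. Then $\mu>-\sigma$, because $e_{a,T}$ is hidden. The last argument of $H_a(\tilde y)$ is therefore at most
\begin{align*}
E\chi_a+\frac\mu2+\sigma-\frac E{15}&\le E\chi_a+\mu+\frac32\sigma-\frac E{15}\\
&<E\chi_a+\mu-(5T+1)\sigma\le\max_i\tilde y_{a,i},
\end{align*}
where we used $E=200T\sigma$. This justifies the first deletions.

Next, for $i\ge t_a+2$ we have $\tilde y_{a,i}-\tilde y_{a,t_a+1}<4\sigma-5\sigma<0$, so these entries can be deleted. If $u\notin B_a$, then also $\tilde y_{a,t_a+1}<2\sigma-5\sigma<0$. That entry can then be deleted too, because $H_a$ enters $H$ only through $\max\{0,H_a\}$. The unfinished nodes that survive the first deletions have only finished ancestors. Among them, only the node whose counter is increased can have $u\in B_a$. This proves the claim.

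\medskip\noindent\emph{Counting the queries.} Draw the orthonormal family $(e_{a,i})$ uniformly at random. Take a method with at most $q<F$ calls, extended arbitrarily to histories that no admissible problem produces. Run it against a simulator that answers each query with the current $\Psi'$ in place of $\Psi$. Conditionally on the seed and on the revealed vectors, each hidden vector is uniform on the unit sphere of the orthogonal complement of the revealed ones. By Chebyshev's inequality, a given query fails to be blind with probability at most
\[
\frac{F\bar R^2\max_j\Gamma_j^2}{n-m-F}.
\]
The same bound holds for each output $\hat x(\lambda)$, $\lambda\in U$, with the final counters. For large $n$, all queries and all these outputs are blind with probability above $1/2$.

On this event the simulated run is the true run, and some node $a$ is unfinished at the end. Take $\lambda$ in its cluster. The output $\hat x(\lambda)=(u,v)$ has either $\|v\|>2^J+1$ or $|v_{a,T}|<\sigma/g\le g/(8T)$. By~\eqref{eq:sol}, $\|v^*\|<2^J$ and $|v^*_{a,T}|=g/(4T)$. Since $g/(8T)=\frac14\sqrt{E/T}\ge\frac14\sqrt{b/\tau}\ge1$, the output is at distance at least $1>\epsilon$ from $x^*(\lambda)$. So for some family $(e_{a,i})$ the method succeeds with probability below $1/2$.
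\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{asm} and~\eqref{eq:norm} hold, and let $\Lambda$ be any subset of $\Delta$ containing $\lambda^{(0)}$. With the lengths $\ell_k$ of Algorithm~\ref{alg}, put
\[
W=\sum_{k=0}^{|S|-1}\left(\ell_k^{\frac{2(p-1)}{3p+1}}+\log_p\frac{\log(1/\epsilon)}{\log\max\{4,1/\ell_k\}}\right).
\]
Algorithm~\ref{alg} achieves~\eqref{eq:goal} with at most $CW$ oracle calls, and every randomized method needs at least $W/C_{m,p}$ calls, where $C_{m,p}$ depends only on $m$ and $p$. Hence $\Comp(\Lambda,\epsilon)=\Theta(W)$, uniformly in $\Lambda$, $\epsilon$, $K$ and $R$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:upper} and~\eqref{eq:nu}.

For the lower bound put $r_1=(6/\kappa)^{1/p}h$, so that $h\le r_1\le1$. Let $U$ be a maximal subset of $S$ that contains $\lambda^{(0)}$ and whose distinct elements satisfy $K\|\lambda-\mu\|_\infty\ge r_1$. Then $V(r_1)=|U|$. Inequality~\eqref{eq:local} with $J=1$ and $\delta_1=1/6$ gives $\Comp(\Lambda,\epsilon)\ge2|U|/3$. Together with~\eqref{eq:local2} and Lemma~\ref{lem:global}, this yields
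\[
|U|+\sum_k\phi(\ell'_k)\le C\,\Comp(\Lambda,\epsilon).
\]

Each element of $S$ is within $\ell_\infty$ distance $r_1/K$ of $U$, and $S$ is $h/(2K)$-separated. Comparing volumes gives $|S|\le C_{m,p}|U|$. Extend the spanning tree of $U$ to one of $S$ by joining each remaining weight to a nearest element of $U$. By Kruskal's algorithm, a minimum spanning tree minimizes the sum of any nondecreasing function of the edge lengths. Using~\eqref{eq:nu}, we obtain
\[
W\le\sum_k\phi(\sqrt m\,\ell'_k)+|S|\,\phi(\sqrt m\,r_1)\le C_{m,p}\Big(\sum_k\phi(\ell'_k)+|U|\Big),
\]
which completes the proof.
\end{proof}

On a grid the sum can be evaluated, and the leading constants of the two bounds agree.

\begin{theorem}\label{th:grid}
Let Assumption~\ref{asm} and~\eqref{eq:norm} hold. Put $P=|\Lambda_d|$ and $d_\epsilon=\max\{d,\epsilon^{1/p}/K\}$. The following statements hold for $\Comp(\Lambda_d,\epsilon)$, and also for the worst-case number of calls of Algorithm~\ref{alg}.
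\begin{itemize}
\item[(i)] With constants depending only on $m$ and $p$,
\[
\Comp(\Lambda_d,\epsilon)=\Theta\big(\phi(R)+d_\epsilon^{-(m-1)}\phi(Kd_\epsilon)\big).
\]
For the entire front, $\Comp(\Delta,\epsilon)=\Theta\big(\phi(R)+K^{m-1}\epsilon^{-(m-1)/p}\big)$.
\item[(ii)] If $\epsilon^{1/p}\le Kd\le1$, then, with $C$ independent of $m$,
\[
\left|\Comp(\Lambda_d,\epsilon)-P\log_p\frac{\log(1/\epsilon)}{\log\max\{4,1/(Kd)\}}\right|\le C\big(P+\phi(R)\big).
\]
\item[(iii)] Fix $m,p,K,R$ and a number $\alpha>0$ that is not one of $p,p^2,\dots$. Then
\[
\lim_{d\to0}\frac{\Comp(\Lambda_d,d^\alpha)}P=\max\{0,\lfloor\log_p\alpha\rfloor\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The grid is connected by the steps $d(\mathbf e_i-\mathbf e_j)$, and these realize the minimal distance between grid points in both norms. So if $Kd\ge h$, then $S=\Lambda_d$ and $\ell_k=\sqrt2Kd$ for $k\ge1$. For $U=\Lambda_d$ we have $\ell'_k=Kd$ for $k\ge1$.

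(i) If $Kd\ge h$, apply Theorem~\ref{th:main} and~\eqref{eq:nu}. Now let $Kd<h$ or $\Lambda=\Delta$. Then $\Lambda$ is connected by steps of length at most $\sqrt2h/K$, and each weight is within $h/(2K)$ of $S$. Hence $h/2<\ell_k\le3h$ and $\phi(\ell_k)=\Theta(1)$ for $k\ge1$. The set $S$ is $h/(2K)$-separated, and every point of $\Delta$ is within $(\sqrt m+1)h/K$ of it. Thus $|S|=\Theta(1+(K/h)^{m-1})$. Since $\phi(R)\ge1$, we get $W=\Theta(\phi(R)+(K/h)^{m-1})$.

(ii) Lemma~\ref{lem:upper} and~\eqref{eq:nu} bound the number of calls by $C\phi(R)+P(\nu(Kd)+C)$. Inequality~\eqref{eq:local2} with $U=\Lambda_d$ gives the lower bound $P(\nu(Kd)-C)$, because $R\ge Kd$.

(iii) If $\alpha<p$, the bound in (i) is $o(P)$. Let $\alpha>p$, let $J=\lfloor\log_p\alpha\rfloor$, and let $d$ be small. For $k\ge1$, Step 1 makes no call. The fraction in~\eqref{eq:count} tends to $\alpha/p$, so Step 2 makes $\lceil\log_p\alpha-1\rceil=J$ calls. The root costs $\mathcal O(\log\log(1/d))=o(P)$.

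Conversely, fix $\delta\in(0,1/6]$. Apply~\eqref{eq:local} with $U=\Lambda_d$, $r_1=Kd$ and $\delta_j=\delta/J$. Then $r_{J+1}$ is a constant multiple of $d^{p^J}$, which exceeds $d^\alpha$ for small $d$. Hence $\Comp(\Lambda_d,d^\alpha)\ge(J-2\delta)P$ for small $d$, and $\delta$ is arbitrary.
\end{proof}

For $p=2$, part (i) is the bound~\eqref{eq:new}.

\begin{remark}
For $p=2$, each call in Step 2 comes with one Newton system, and each requested output needs one more. So for $Kd\le1/12$ and $\epsilon$ polynomial in $d$, the grid takes $\mathcal O(P)$ linear solves after the first weight. The gain over~\eqref{eq:old} is thus a gain in Newton iterations as well as in oracle calls.
\end{remark}

\begin{remark}
The hypothesis stated in~\cite{BDK} is $cI\preceq\nabla^2f_i\preceq LI$. The proof there uses quadratic convergence of Newton's method, which needs a further condition such as our Lipschitz assumption. For example, let $f'(x)=x+x/t$ near $0$, where $t=\log(1/|x|)$, and extend $f$ so that $f''$ is continuous with values in $[1,2]$. Newton's method maps $x$ to $x/(t^2+t+1)$, so it takes of order $\log(1/\epsilon)/\log\log(1/\epsilon)$ steps.

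Our upper bounds do not involve $L$. The problems of Lemma~\ref{lem:local} have $n=m+1$ and $I\preceq\nabla^2f_i\preceq3I$. The lower bounds in (ii) and (iii) therefore already hold for well-conditioned problems of fixed dimension.
\end{remark}

\section{Illustration}\label{sec:ill}

The table compares~\eqref{eq:old} with Theorem~\ref{th:grid} for $p=2$, with $m,K,R$ fixed and $d\to0$. Its entries follow from the theorem; no experiments are involved.

\begin{center}
\begin{tabular}{lll}
\hline
Accuracy & Grid term in~\eqref{eq:old} & Optimal number of calls\\
\hline
$\epsilon=d$ & $\mathcal O(P\log\log(1/d))$ & $\Theta(\sqrt P)$\\
$\epsilon=d^3$ & $\mathcal O(P\log\log(1/d))$ & $(1+o(1))P$\\
$\epsilon=d^7$ & $\mathcal O(P\log\log(1/d))$ & $(2+o(1))P$\\
$\epsilon=2^{-1/d}$ & $\mathcal O(P\log(1/d))$ & $(1+o(1))P\log_2(1/d)$\\
\hline
\end{tabular}
\end{center}

With $1+o(1)$ calls per weight, the accuracy $d^\alpha$ is attainable for every $\alpha<4$ and for no $\alpha>4$. The exponent $4$ known from Euler--Newton continuation~\cite{DKRV} is thus a threshold for all second-order methods.

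\section{Conclusion}\label{sec:concl}

For smooth strongly convex objectives and any set of weights, path-following along a minimum spanning tree of a thinned set of weights is optimal up to a constant factor, among all randomized methods of the same order $p\ge2$. On fine grids it also attains the optimal leading constant, in the regimes of Theorem~\ref{th:grid}(ii) and (iii). We have not treated low accuracies $\epsilon>\epsilon_p$, or the best dependence on $m$ in Theorem~\ref{th:main}. The lower bound for long edges uses high dimension and unrestricted curvature, and the cost of such edges may be smaller when either is bounded.

\end{document}
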